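\documentclass{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PEA}{P_{\mathrm{EA}}}

\begin{document}

\title{Limits of simultaneous and successive decoders\\ for quantum multiple access channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Wilde constructed successive and simultaneous decoders for random codes on a quantum multiple access channel. We ask how much better such decoders can be. For any finite-dimensional ensemble with $k$ independent senders, we show that one semidefinite program bounds the expected success probability of every decoder, and that a modified square-root measurement comes within a factor $2\cdot5^{k-1}$ of this bound. For two senders the factor is $10$, at all rates and in all dimensions. Maximizing the program over product inputs determines, within the same factor, the optimal one-shot success probability when each sender shares separate entanglement with the receiver. The maximum also bounds every non-signaling code whose average input is a product state. Examples show that the factor must be exponential in $k$ and that the product assumption is necessary. Finally, we prove a memory lower bound for successive decoders, which see one random codebook, retain some qubits, and then see the other. In a one-shot example they need exponentially more memory than they do for any commuting ensemble with the same packing parameters.
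\end{abstract}

The receiver of a quantum multiple access channel must extract several independent messages from a single quantum system. Hsieh, Devetak, and Winter found a regularized formula for the rates at which this is possible when two senders each share entanglement with the receiver~\cite{HDW}. Xu and Wilde then studied how the receiver should measure~\cite{XW}. Their successive decoder tests the first sender's codewords one at a time and then turns to those of the second sender. It reaches a corner of the rate region. Their simultaneous decoder is a square-root measurement built from typical projectors, and it reaches the whole pentagon without time-sharing.

These results give sufficient conditions for reliable decoding. They do not say how well the best measurement performs on the same codes, or whether a better successive decoder could pass the corner. We address both questions with four results:

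\begin{enumerate}
\item A packing lemma for any number of senders, with a converse that matches it up to a dimension-independent factor.
\item Matching bounds of the same kind for optimal entanglement-assisted codes.
\item Two examples that limit how far these bounds can be strengthened.
\item A lower bound on the memory of every successive decoder for a random code.
\end{enumerate}

The first result concerns the success probability itself, whether it is near one or exponentially small. Sen settled the existence of simultaneous decoders for any number of senders~\cite{Sen}, and Wilde recently simplified the construction and sharpened its constants~\cite{W26}. Their theorems bound the error by a weighted sum of hypothesis testing errors and a perturbation term, and are informative when these quantities are small. We compare the optimal decoder instead with a multiple-access version of the meta-converse~\cite{PPV,MW}. The proof adapts the truncation argument that Haagerup and Musat used for noncommutative Khintchine inequalities~\cite{HM}. The new point is that the part of a test lost in truncation is again a feasible test, for all subsets of the senders at once.

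The second result follows by position-based coding~\cite{AJW,QWW}. Its closest predecessors concern one sender. Barman and Fawzi showed that classical codes achieve a fraction $1-1/e$ of the non-signaling success probability~\cite{BF}, and Oufkir and Berta extended this to entanglement-assisted coding over measurement channels~\cite{OB}. For quantum outputs, the multiplicative bounds of Refs.~\cite{FSS,OB} lose dimension-dependent factors. For two senders and a classical channel, Fawzi and Ferm\'e showed that independent non-signaling boxes between each sender and the receiver leave the capacity region unchanged~\cite{FF}. We obtain a constant-factor statement for every quantum multiple access channel. It shows that a non-signaling resource can gain more than this factor over sender--receiver entanglement only by correlating the senders' inputs.

Third, we show that the factor has to grow exponentially with the number of senders. We also show that the way our bound depends on the correlation between the inputs is optimal.

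The fourth result measures the gap between successive and simultaneous decoding. We allow each stage of a successive decoder to be an arbitrary quantum operation, and we count only the qubits passed between the stages. For the random codes of Ref.~\cite{XW}, passing the corner requires exponentially many qubits. For commuting states, the first stage can save memory by discarding implausible codewords. We construct a quantum ensemble for which this saving is impossible, and the first stage needs nearly enough memory to store its entire codebook.

\section{Packing Argument and Converse for a Simultaneous Decoder}
\label{sec:packing}

All systems are finite-dimensional, and logarithms have base two. We write $[k]=\{1,\dots,k\}$. For numbers $K_1,\dots,K_k$ and $J\subseteq[k]$, we put $K_J\equiv\prod_{j\in J}K_j$, so that $K_\emptyset=1$.

Let $\omega$ be a state on $A_1\cdots A_kC$ whose marginal on $A_1\cdots A_k$ is a product $\rho_1\otimes\cdots\otimes\rho_k$. Sender $j$ has $M_j$ messages. The receiver holds $C$ and, for each $j$, copies $A_{j,1},\dots,A_{j,M_j}$ of the register $A_j$. When the message tuple is $m=(m_1,\dots,m_k)$, his state $\Omega_m$ is $\omega$ on $A_{1,m_1}\cdots A_{k,m_k}C$, tensored with $\rho_j$ on every other register of each sender $j$. The optimal success probability is
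\begin{equation}
P(\omega,M)\equiv\max_{\text{POVMs }\{\Lambda_m\}}\ \frac{1}{M_{[k]}}\sum_m\Tr\{\Lambda_m\Omega_m\}.
\end{equation}
If the $A_j$ are classical, the registers hold independent random codebooks, and $P(\omega,M)$ is the expected success probability of the best decoder. This covers the doubly-indexed ensembles of Ref.~\cite{XW}. For the entanglement-assisted code of that paper, the letters label the encoding unitaries, and $C$ includes the receiver's shares of the entanglement.

To \emph{average} an operator $X$ over a register $R$ of sender $j$ is to replace it by $\Tr_R\{\rho_j^RX\}\otimes I^R$. Averaging is unital and completely positive. A factor that acts trivially on $R$ can be pulled out of the average on either side. Let $\E_J$ denote averaging over all $A_j$ with $j\in J$. For real numbers $K_j\geq1$, define the semidefinite program
\begin{equation}
V(\omega,K)\equiv\max\left\{\Tr\{O\omega\}:\ O\geq0,\quad \E_J(O)\leq I/K_J\ \text{ for all }J\subseteq[k]\right\}.
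\label{eq:sdp}
\end{equation}
The constraint for $J=\emptyset$ reads $O\leq I$. The variable $O$ acts on a single copy of $A_1\cdots A_kC$, so the size of the program does not depend on the numbers of messages.

\begin{theorem}[Simultaneous Packing]
\label{thm:packing}
Let $M_j\geq1$ be integers and $K_j\geq1$ real numbers. Put
\begin{equation}
\beta_j\equiv\frac{M_j-1}{K_j},\qquad
\mu\equiv\max_{i\in[k]}\ (1+\beta_i)\prod_{j\neq i}\left(1+3\beta_j+\beta_j^2\right).
\label{eq:mu}
\end{equation}
Then every state $\omega$ as above satisfies
\begin{equation}
\frac{V(\omega,K)}{\mu}\leq P(\omega,M)\leq V(\omega,M),
\end{equation}
and there is a POVM that meets the lower bound for every message tuple. Here $\mu\leq\exp\{3\sum_j\beta_j\}$, and $\mu\leq2\cdot5^{k-1}$ when $K=M$.
\end{theorem}

\begin{proof}
We begin with the upper bound. Given a POVM $\{\Lambda_m\}$, average $\Lambda_m$ over all registers $A_{j,i}$ with $i\neq m_j$, and regard the result as an operator $O^{(m)}$ on $A_1\cdots A_kC$. The success probability equals $\Tr\{O\omega\}$ for $O\equiv\sum_mO^{(m)}/M_{[k]}$.

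Fix $J$ and the messages $m_j$ with $j\notin J$. The operators $\E_J(O^{(m)})$, as the remaining messages vary, are images of the $\Lambda_m$ under one and the same unital positive map. Their sum is therefore at most $I$. Summing over the messages outside $J$ gives $\E_J(O)\leq I/M_J$, so $O$ is feasible for $V(\omega,M)$.

For the lower bound, let $O$ be an optimizer of (\ref{eq:sdp}), and write $V\equiv V(\omega,K)$. Let $O_m$ be the copy of $O$ on $A_{1,m_1}\cdots A_{k,m_k}C$, and set
\begin{equation}
S\equiv\sum_mO_m,\qquad c\equiv\frac{\mu}{4},\qquad
f(u)\equiv\frac{1}{\sqrt{\max\{u,c\}}},\qquad
\Lambda_m\equiv f(S)\,O_m\,f(S).
\label{eq:decoder}
\end{equation}
This is a square-root measurement in which the small eigenvalues of $S$ have been raised to $c$. Since $\sum_m\Lambda_m=f(S)^2S\leq I$, these operators can be enlarged to a POVM. Permuting the registers of any one sender leaves $S$ invariant. Hence $\Tr\{\Lambda_m\Omega_m\}$ does not depend on $m$, and it suffices to consider $\mathbf1=(1,\dots,1)$.

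Let $h(u)\equiv1-\sqrt c\,f(u)$. It vanishes for $u\leq c$, and for $u>c$ it equals $1-w$ with $w=\sqrt{c/u}$. From $w(1-w)\leq1/4$ we obtain
\begin{equation}
h(u)^2\leq\frac{u}{16c}=\frac{u}{4\mu}\qquad(u\geq0).
\label{eq:scalar}
\end{equation}
Let $\mathbb F_J$ denote averaging over all registers $A_{j,i}$ except the registers $A_{j,1}$ with $j\notin J$. We need two moment estimates, which are proved in Appendix~\ref{sec:appendix}:
\begin{equation}
\mathbb F_\emptyset(S)\leq\mu I,\qquad\qquad
\mathbb F_J(S^2)\leq\mu\,\frac{M_J}{K_J}\,I\quad\text{for }J\neq\emptyset.
\label{eq:moments}
\end{equation}
Put $H\equiv h(S)$, and define a positive operator on $A_{1,1}\cdots A_{k,1}C$ by
\begin{equation}
O'\equiv\mathbb F_\emptyset(HO_{\mathbf1}H).
\end{equation}

We claim that $4O'$ is feasible in (\ref{eq:sdp}). For $J=\emptyset$, the bounds $O_{\mathbf1}\leq I$, (\ref{eq:scalar}), and (\ref{eq:moments}) give
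\begin{equation}
O'\leq\mathbb F_\emptyset(H^2)\leq\frac{\mathbb F_\emptyset(S)}{4\mu}\leq\frac I4.
\end{equation}
For $J\neq\emptyset$, let $S_J$ be the sum of the $M_J$ operators $O_m$ that have $m_j=1$ for all $j\notin J$. Both $H$ and $\mathbb F_J$ are invariant under permutations of the registers of a sender in $J$. Therefore
\begin{equation}
\E_J(O')=\mathbb F_J(HO_{\mathbf1}H)
=\frac{\mathbb F_J(HS_JH)}{M_J}
\leq\frac{\mathbb F_J(HSH)}{M_J}
\leq\frac{\mathbb F_J(S^2)}{4\mu M_J}
\leq\frac{I}{4K_J}.
\end{equation}
The first inequality uses $S_J\leq S$. The second uses (\ref{eq:scalar}), which applies because $HSH$ is a function of $S$. The third uses (\ref{eq:moments}). This proves the claim.

Since $V$ is the maximum of the program, the claim implies
\begin{equation}
\bigl\Vert O_{\mathbf1}^{1/2}H\,\Omega_{\mathbf1}^{1/2}\bigr\Vert_2^2=\Tr\{O'\omega\}\leq V/4,
\end{equation}
where $\Vert\cdot\Vert_2$ is the Hilbert--Schmidt norm. Since $O$ is an optimizer, $\Vert O_{\mathbf1}^{1/2}\Omega_{\mathbf1}^{1/2}\Vert_2^2=V$. The triangle inequality now yields
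\begin{equation}
\Tr\{\Lambda_{\mathbf1}\Omega_{\mathbf1}\}
=\frac1c\bigl\Vert O_{\mathbf1}^{1/2}(I-H)\,\Omega_{\mathbf1}^{1/2}\bigr\Vert_2^2
\geq\frac1c\left(\sqrt V-\frac{\sqrt V}{2}\right)^2=\frac V\mu.
\end{equation}
The two bounds on $\mu$ follow from $1+3\beta+\beta^2\leq e^{3\beta}$ and from $\beta_j<1$ when $K=M$.
\end{proof}

In particular, (\ref{eq:sdp}) determines the expected success probability of the best decoder for the Xu--Wilde codes within a factor of $10$, at every blocklength and every pair of rates.

A loss of first order in the $\beta_j$ is unavoidable. Let the $K_j$ be integers, let $A_j$ be a uniform letter from $[K_j]$, and let $C$ be a copy of all $k$ letters. Then $V(\omega,K)=1$. Counting distinct codewords gives
\begin{equation}
P(\omega,M)=\prod_j\frac{K_j}{M_j}\left(1-\left(1-\frac1{K_j}\right)^{M_j}\right)=\prod_j\left(1-\frac{\beta_j}{2}+O(\beta_j^2)\right).
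\end{equation}

\section{Entanglement-Assisted Communication over a Multiple Access Channel}
\label{sec:ea}

We now pass from random codes to optimal codes. Let $\N$ be a channel from $A_1'\cdots A_k'$ to $C$. In an entanglement-assisted code, each sender shares a state with the receiver, and the $k$ shared states are independent. Each sender applies a message-dependent channel to her share to produce her input. The receiver measures $C$ together with his shares. Let $\PEA(\N,M)$ be the supremum of the average success probability over these codes.

Let $\Gamma$ be the Choi operator of $\N$ on $A_1\cdots A_kC$, defined with the unnormalized vectors $\sum_i|i\rangle^{A_j}|i\rangle^{A_j'}$. Following Refs.~\cite{LM,FF}, we describe a \emph{non-signaling code} by operators $Z_{m'|m}\geq0$ on $A_1\cdots A_kC$ such that
\begin{gather}
\sum_{m'}Z_{m'|m}=\sigma_m\otimes I^C\quad\text{for some state }\sigma_m,\label{eq:ns1}\\
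\Tr_{A_j}Z_{m'|m}\ \text{ does not depend on }m_j,\quad\text{for each }j.\label{eq:ns2}
\end{gather}
The receiver decodes $m$ as $m'$ with probability $\Tr\{Z_{m'|m}\Gamma\}$. The first condition forbids signaling from the receiver to the senders, and the second forbids signaling from a sender to the other parties. Up to a transpose, $\sigma_m$ is the channel input, and we call $\overline\sigma\equiv\sum_m\sigma_m/M_{[k]}$ the \emph{average input}.

Write $\rho_J\equiv\bigotimes_{j\in J}\rho_j$ and $J^c\equiv[k]\setminus J$. Define
\begin{equation}
V(\N,K)\equiv\max\left\{\Tr\{\Theta\Gamma\}:\ \Theta\geq0,\quad
\Tr_{A_J}\Theta\leq\frac{\rho_{J^c}\otimes I^C}{K_J}\ \text{ for all }J\subseteq[k]\right\},
\label{eq:channel}
\end{equation}
where the maximum is over both $\Theta$ and the states $\rho_1,\dots,\rho_k$.

\begin{theorem}[Entanglement-Assisted Simultaneous Decoding and Its Converse]
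\label{thm:ea}
For every channel $\N$ with $k$ senders, and with $\mu$ as in (\ref{eq:mu}),
\begin{equation}
\frac{V(\N,K)}{\mu}\leq\PEA(\N,M)\leq V(\N,M).
\label{eq:ea}
\end{equation}
Some entanglement-assisted code meets the lower bound for every message tuple. Moreover, if a non-signaling code has average input $\overline\sigma\leq\lambda\,\rho_1\otimes\cdots\otimes\rho_k$ for some states $\rho_j$, then its average success probability is at most
\begin{equation}
\lambda\,V(\N,M)\leq2\cdot5^{k-1}\,\lambda\,\PEA(\N,M).
\label{eq:nsbound}
\end{equation}
\end{theorem}

\begin{proof}
Take an optimizer of (\ref{eq:channel}), and write $\rho\equiv\rho_{[k]}$. The constraint for $J=\emptyset$ places $\Theta$ in the support of $\rho\otimes I$. With inverses taken on the support, set
\begin{equation}
\omega\equiv\rho^{1/2}\,\Gamma\rho^{1/2},\qquad O\equiv\rho^{-1/2}\,\Theta\,\rho^{-1/2}.
\end{equation}
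Then $\Tr\{O\omega\}=\Tr\{\Theta\Gamma\}$ and $\E_J(O)=\rho_{J^c}^{-1/2}(\Tr_{A_J}\Theta)\rho_{J^c}^{-1/2}\leq I/K_J$. Thus $V(\omega,K)\geq V(\N,K)$.

Let sender $j$ share with the receiver $M_j$ copies of the pure state $\sum_i\rho_j^{1/2}|i\rangle^{A_j}|i\rangle^{A_j'}$. To send $m_j$, she feeds her half of copy number $m_j$ into the channel. The receiver's state is then $\Omega_m$, and Theorem~\ref{thm:packing} gives the lower bound for every $m$.

Next consider a non-signaling code. Its success probability is $\Tr\{\Theta\Gamma\}$ for $\Theta\equiv\sum_mZ_{m|m}/M_{[k]}$. Fix $J$ and split a message tuple as $(a,b)$, where $a$ collects the messages of the senders in $J$. For any $a'$ and $b$, conditions (\ref{eq:ns2}) and (\ref{eq:ns1}) give
\begin{equation}
\sum_a\Tr_{A_J}Z_{(a,b)|(a,b)}=\sum_a\Tr_{A_J}Z_{(a,b)|(a',b)}\leq\Tr_{A_J}\sigma_{(a',b)}\otimes I.
\end{equation}
Average over $a'$, sum over $b$, and divide by $M_{[k]}$. The result is
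\begin{equation}
\Tr_{A_J}\Theta\leq\frac{\Tr_{A_J}\overline\sigma\otimes I}{M_J}\leq\lambda\,\frac{\rho_{J^c}\otimes I}{M_J}.
\end{equation}
So $\Theta/\lambda$ is feasible for $V(\N,M)$. Together with the lower bound for $K=M$, this proves (\ref{eq:nsbound}).

It remains to check that an entanglement-assisted code is a non-signaling code with $\lambda=1$. Let $T_j$ be the receiver's $j$th share. The state of $T_jA_j'$ after encoding is the Choi operator of a completely positive map $\mathcal E_{j,m_j}$ from $A_j$ to $T_j$. If $\{\Lambda_{m'}\}$ is the decoder, then
\begin{equation}
Z_{m'|m}\equiv\left(\mathcal E_{1,m_1}^\dagger\otimes\cdots\otimes\mathcal E_{k,m_k}^\dagger\otimes\mathrm{id}^C\right)(\Lambda_{m'})
\end{equation}
reproduces the decoding probabilities. Condition (\ref{eq:ns1}) holds with $\sigma_m=\bigotimes_j\mathcal E_{j,m_j}^\dagger(I)$, and so $\overline\sigma$ is a product state. Condition (\ref{eq:ns2}) holds because $\mathcal E_{j,m_j}(I)$ is the reduced state of $T_j$, which does not depend on $m_j$.
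\end{proof}

\subsection{From a Constant Factor to a Small Error}

Choosing $K$ larger than $M$ makes the factor $\mu$ close to one.

\begin{corollary}
\label{cor:small}
Let $0<\delta\leq1$. Suppose that a non-signaling code with product average input has $K_j$ messages for sender $j$ and average error $\epsilon$. Then there is an entanglement-assisted code with $\lceil\delta K_j\rceil$ messages for sender $j$ and maximal error at most $\epsilon+3k\delta$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:ea} gives $V(\N,K)\geq1-\epsilon$. For $M_j=\lceil\delta K_j\rceil$ we have $\beta_j\leq\delta$, so $1/\mu\geq e^{-3k\delta}\geq1-3k\delta$. Now apply the lower bound of the same theorem.
\end{proof}

For $\N^{\otimes n}$, the product assumption separates only the senders, and each may use inputs entangled across all $n$ channel uses. With $\delta=1/n$, the corollary costs $\log n$ bits per sender and $3k/n$ in error. Entanglement-assisted codes and non-signaling codes with product average input thus have the same capacity region. By (\ref{eq:nsbound}), their optimal success probabilities also have the same exponential order at every tuple of rates.

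\subsection{Unassisted Communication}

\begin{corollary}
\label{cor:cq}
Suppose that $\N$ has classical inputs and a quantum output. Then some unassisted code with deterministic encoders has average success probability at least $V(\N,K)/\mu$. In particular, independent sender--receiver entanglement increases the optimal average success probability by a factor of at most $2\cdot5^{k-1}$.
\end{corollary}

\begin{proof}
The operator $\Gamma$ is block diagonal in the input bases. Dephasing $\Theta$ and the $\rho_j$ in these bases preserves the constraints and the objective of (\ref{eq:channel}). We may therefore take the registers $A_j$ of $\omega$ to be classical. Then $P(\omega,M)$ is an average over codebooks, and some choice of codebooks does at least as well as the average.
\end{proof}

\section{Channels that Limit Further Improvement}

The factor in (\ref{eq:nsbound}) is exponential in $k$ and linear in $\lambda$. This section shows that both features are necessary. The first example is a larger version of the subset channel studied in Refs.~\cite{Prevedel,HMSW}. The second turns a nonlocal game into a channel, as in Ref.~\cite{LALS}.

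\begin{theorem}[Dependence on the Number of Senders]
\label{thm:k}
For every $k$ there is a classical channel $\N$ with $k$ senders such that, with two messages per sender, $V(\N,M)=1$ and $\PEA(\N,M)\leq(6/7)^k$.
\end{theorem}

\begin{proof}
Sender $j$ inputs $x_j\in[64]$. The receiver obtains, independently for each $j$, a uniformly random $32$-element set $Y_j\subset[64]$ that contains $x_j$. With uniform inputs, the test that $x_j\in Y_j$ for all $j$ satisfies $\E_J(O)\leq2^{-|J|}I$ and always accepts. Hence $V(\N,M)=1$.

Consider first a single sender. Let $\tau_{x|b}$ be the subnormalized state of the receiver's share on the event that the input is $x$, given the message $b\in\{0,1\}$. The state $\tau\equiv\sum_x\tau_{x|b}$ does not depend on $b$. Define
\begin{equation}
X_{x|b}\equiv\tau^{-1/4}\tau_{x|b}\tau^{-1/4},\qquad\Delta_x\equiv X_{x|0}-X_{x|1}.
\end{equation}
The $X_{x|b}$ are positive and sum over $x$ to $\tau^{1/2}$. Positive operators have nonnegative Hilbert--Schmidt inner products, so
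\begin{equation}
\sum_x\Delta_x=0,\qquad\sum_x\Vert\Delta_x\Vert_2^2\leq\sum_{x,b}\Vert X_{x|b}\Vert_2^2\leq2\Vert\tau^{1/2}\Vert_2^2=2.
\end{equation}
Let $Y$ be uniform among all $32$-element sets, and let $e_x=1$ if $x\in Y$ and $e_x=-1$ otherwise. Given the input $x$, the output has density $1+e_x$ with respect to this distribution. Helstrom's formula and H\"older's inequality bound the success probability by
\begin{equation}
\frac12+\frac14\,\E_Y\Bigl\Vert\tau^{1/4}\Bigl(\sum_xe_x\Delta_x\Bigr)\tau^{1/4}\Bigr\Vert_1
\leq\frac12+\frac14\Bigl(\E_Y\Bigl\Vert\sum_xe_x\Delta_x\Bigr\Vert_2^2\Bigr)^{1/2}.
\end{equation}
We have $\E_Y\{e_xe_{x'}\}=-1/63$ for $x\neq x'$. The last expectation therefore equals $\frac{64}{63}\sum_x\Vert\Delta_x\Vert_2^2$, which is at most $128/63<(10/7)^2$. So the success probability is at most $6/7$.

With $k$ senders, the receiver's ensemble is a tensor product of $k$ such ensembles. The optimal guessing probability is multiplicative under tensor products~\cite{KRS}, and the theorem follows.
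\end{proof}

\begin{theorem}[Dependence on Input Correlation]
\label{thm:lambda}
For every prime $q$ and every $n\geq1$ there is a classical two-sender channel with the following properties for $M_1=M_2=N\equiv q^n$. A non-signaling code with $\lambda=q$ succeeds with certainty, while $\PEA\leq1/q+4N^{-1/4}$.
\end{theorem}

\begin{proof}
Sender $j$ inputs $(u_j,a_j)\in\mathbb Z_q^n\times\mathbb Z_q$. The output is $(u_1,u_2)$ if $a_1+a_2=u_1\cdot u_2$, and an erasure symbol otherwise. In the non-signaling code, $u_j$ is the message, $a_1$ is uniform, and $a_2=u_1\cdot u_2-a_1$. This code never fails, and its average input is at most $q$ times the uniform distribution.

To bound $\PEA$ we bound $V(\N,M)$. As in Corollary~\ref{cor:cq}, we may assume that the inputs are classical and independent. The constraint for $J=\{1,2\}$ implies that each output symbol contributes at most $N^{-2}$ to the objective. Call a value of $u_j$ \emph{heavy} if its probability exceeds $N^{-3/4}$. Each sender has at most $N^{3/4}$ heavy values. Hence the erasure symbol and the outputs with a heavy component contribute at most $N^{-2}+2N^{-1/4}$.

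The other outputs contribute at most the probability that neither $u_j$ is heavy and $a_1+a_2=u_1\cdot u_2$. Expand the indicator of this equation in the characters $\chi$ of $\mathbb Z_q$. The trivial character contributes at most $1/q$. Each other character contributes $1/q$ times a sum of the form
\begin{equation}
\sum_{u_1,u_2}\alpha_1(u_1)\,\alpha_2(u_2)\,\chi(-u_1\cdot u_2),
\end{equation}
where $\alpha_j$ vanishes on heavy values and $|\alpha_j(u)|\leq\Pr\{u_j=u\}$. Thus $\Vert\alpha_j\Vert_2^2\leq N^{-3/4}$. The matrix $[\chi(-u_1\cdot u_2)]$ has norm $\sqrt N$, so each such sum has modulus at most $N^{-1/4}$. Adding all the contributions proves the bound.
\end{proof}

\section{Memory Lower Bound for Successive Decoding}
\label{sec:successive}

We return to random codes with two senders. Let $\{p_X(x)p_Y(y),\rho_{x,y}\}$ be an ensemble with finite alphabets $\mathcal X$ and $\mathcal Y$. Let $\rho_x$, $\rho_y$, and $\rho$ be its averages over $y$, over $x$, and over both. Alice's codewords $x_1,\dots,x_L$ and Bob's codewords $y_1,\dots,y_M$ are drawn independently from $p_X$ and $p_Y$. The messages $l$ and $m$ are uniform, and the receiver obtains $\rho_{x_l,y_m}$.

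A \emph{successive decoder with $s$ qubits of memory} has two stages. The first applies any channel, depending on Alice's codebook, that maps the received system to an $s$-qubit system $Q$. The second applies any measurement to $Q$, depending on Bob's codebook, and guesses $(l,m)$. Both stages know the ensemble. Let $P_s$ be the largest success probability of such a decoder, averaged over the codebooks. The decoder in Theorem~3 of Ref.~\cite{XW} has this form. Its memory holds the post-measurement state, Alice's message, and her codeword.

\begin{theorem}[Memory of a Successive Decoder]
\label{thm:memory}
Let $\tilde\rho_{x,y}\geq0$ be operators supported on a common subspace of dimension $D\geq2$, with $\E\Vert\rho_{x,y}-\tilde\rho_{x,y}\Vert_1\leq\epsilon$. Put $\tilde\rho_x\equiv\E_y\tilde\rho_{x,y}$ and
\begin{equation}
t\equiv\left\lceil\frac{s+\log D}{2}\right\rceil,\qquad
b\equiv\max_{\mathcal T\subseteq\mathcal X,\ |\mathcal T|\leq t}\ \Bigl\Vert\sum_{x\in\mathcal T}\tilde\rho_x\Bigr\Vert.
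\end{equation}
Then $P_s\leq\epsilon+8Db/L$.
\end{theorem}

The proof controls the memory by a high moment and counts how many codewords each power can involve. Related ideas appear in lower bounds for quantum advice~\cite{CGLQ} and in Zhandry's method of recording queries~\cite{Z}.

\medskip
\begin{proof}
We bound the probability of guessing $l$ alone. Let $N_l^y$ be the effect of the second stage for the guess $l$, averaged over $m$ and over Bob's codebook conditioned on $y_m=y$. Then $\sum_lN_l^y\leq I$ for each $y$. Replacing $\rho_{x,y}$ by $\tilde\rho_{x,y}$ changes the success probability by at most $\epsilon$.

On $\mathbb C^D\otimes Q$, define the positive operators
\begin{equation}
\Xi_l(x)\equiv\E_y\{\tilde\rho_{x,y}^{\,T}\otimes N_l^y\},\qquad
\Xi\equiv\sum_{l=1}^L\Xi_l(x_l).
\end{equation}
For every fixed letter $x$, they satisfy
\begin{equation}
\sum_l\Xi_l(x)\leq\tilde\rho_x^{\,T}\otimes I.
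\label{eq:sameletter}
\end{equation}
Let $\Gamma_1$ be the Choi operator of the first stage, restricted to the $D$-dimensional subspace. It depends on Alice's codebook, but it is always positive with trace $D$. Therefore
\begin{equation}
P_s\leq\epsilon+\frac1L\,\E\Tr\{\Gamma_1\Xi\}\leq\epsilon+\frac DL\,\E\Vert\Xi\Vert.
\label{eq:choi}
\end{equation}

Regard $\Xi$ as a multiplication operator on the space of functions of $(x_1,\dots,x_L)$ with values in $\mathbb C^D\otimes Q$, with inner product $\E\langle\zeta(x_1,\dots,x_L)|\zeta'(x_1,\dots,x_L)\rangle$. Let $R_l$ be the orthogonal projector that averages over $x_l$, and let $R_l^\perp\equiv I-R_l$. The space is the orthogonal sum of the subspaces
\begin{equation}
\mathcal H_U\equiv\operatorname{ran}\Bigl(\prod_{l\in U}R_l^\perp\prod_{l\notin U}R_l\Bigr),\qquad U\subseteq[L].
\end{equation}
Let $\mathcal H_{\leq i}$ be the sum of those with $|U|\leq i$. The term $\Xi_l\equiv\Xi_l(x_l)$ commutes with $R_{l'}$ for $l'\neq l$. Hence $\Xi$ maps $\mathcal H_{\leq i}$ into $\mathcal H_{\leq i+1}$.

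We now bound the compression of $\Xi$ to $\mathcal H_{\leq t}$. Positivity of the $\Xi_l$ gives
\begin{equation}
\Xi\leq2\sum_lR_l\,\Xi_lR_l+2\sum_lR_l^\perp\,\Xi_lR_l^\perp.
\label{eq:split}
\end{equation}
In the first sum, $R_l\Xi_lR_l=R_l\otimes\E_x\Xi_l(x)\leq I\otimes\E_x\Xi_l(x)$. By (\ref{eq:sameletter}), this sum has norm at most $\Vert\E_x\tilde\rho_x\Vert\leq b$.

The second sum preserves each $\mathcal H_U$, and its quadratic form there is that of $\sum_{l\in U}\Xi_l(x_l)$. Group the indices $l\in U$ according to the value of $x_l$, and apply (\ref{eq:sameletter}) to each group. For $|U|\leq t$ and every codebook, this gives
\begin{equation}
\sum_{l\in U}\Xi_l(x_l)\leq\sum_{x\in\{x_l:\,l\in U\}}\tilde\rho_x^{\,T}\otimes I\leq bI.
\end{equation}
By (\ref{eq:split}), the compression of $\Xi$ to $\mathcal H_{\leq t}$ thus has norm at most $4b$.

A unit vector $v\in\mathbb C^D\otimes Q$, viewed as a constant function, lies in $\mathcal H_{\leq0}$. The vectors $v,\Xi v,\dots,\Xi^tv$ then all lie in $\mathcal H_{\leq t}$, so $\E\Vert\Xi^tv\Vert^2\leq(4b)^{2t}$. Summing over an orthonormal basis and using $D2^s\leq2^{2t}$, we find
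\begin{equation}
\E\Vert\Xi\Vert^{2t}\leq\E\Tr\{\Xi^{2t}\}\leq D\,2^s(4b)^{2t}\leq(8b)^{2t}.
\end{equation}
Hence $\E\Vert\Xi\Vert\leq8b$, and (\ref{eq:choi}) completes the proof.
\end{proof}

The following corollary uses three of the hypotheses of Theorem~3 in Ref.~\cite{XW}.

\begin{corollary}
\label{cor:memory}
Suppose that projectors $\Pi$ and $\Pi_x$ satisfy, for all $x$,
\begin{equation}
\Tr\{\Pi\rho_x\}\geq1-\epsilon,\qquad
\Tr\{\Pi_x\rho_x\}\geq1-\epsilon,\qquad
\Pi_x\rho_x\Pi_x\leq\Pi_x/d^{+}.
\label{eq:hyp1}
\end{equation}
If $D\equiv\Tr\Pi\geq2$, then
\begin{equation}
P_s\leq4\sqrt\epsilon+\frac{4D\,(s+\log D+2)}{L\,d^{+}}.
\end{equation}
\end{corollary}

\begin{proof}
Take $\tilde\rho_{x,y}\equiv\Pi\Pi_x\rho_{x,y}\Pi_x\Pi$. The Gentle Operator Lemma~\cite{W11} states that $\Vert\sigma-R\sigma R\Vert_1\leq2\sqrt{1-\Tr\{R\sigma\}}$ for a state $\sigma$ and a projector $R$. With the triangle inequality and concavity of the square root, it gives $\E\Vert\rho_{x,y}-\tilde\rho_{x,y}\Vert_1\leq4\sqrt\epsilon$. Also $\Vert\tilde\rho_x\Vert\leq1/d^+$, so $b\leq t/d^+$. Now apply Theorem~\ref{thm:memory}.
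\end{proof}

For the entanglement-assisted code in Section~3 of Ref.~\cite{XW}, the typical projectors give $\epsilon\to0$, $\log D=O(n)$, and $D/d^+\leq2^{n(I(A;C)+\delta)}$ with $\delta>0$ arbitrarily small. Here $A$ is the receiver's share of Alice's entangled state and $C$ is the channel output. If Alice's rate $R_1$ exceeds the corner value $I(A;C)$, a success probability bounded away from zero therefore requires
\begin{equation}
s\geq2^{n\left(R_1-I(A;C)-o(1)\right)}.
\end{equation}
This is a statement about that random code. Time-sharing and rate splitting change the code, and the bound does not exclude them.

\subsection{Comparison with Commuting Ensembles}

Suppose that all states and projectors are diagonal in one basis. In addition to (\ref{eq:hyp1}), assume two further hypotheses from Theorem~3 of Ref.~\cite{XW}:
\begin{equation}
\Pi_x\rho_x\Pi_x\geq\Pi_x/d^{-},\qquad\Pi\rho\Pi\leq\Pi/D_1.
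\label{eq:hyp2}
\end{equation}
The first stage can then measure in this basis and store the outcome, together with the list of pairs $(l,x_l)$ for which $\Pi_{x_l}$ accepts it. If $\Pi$ accepts the outcome, (\ref{eq:hyp2}) shows that each wrong codeword is listed with probability at most $d^-/D_1$. By Markov's inequality, except with probability $2\epsilon+\delta$, the list contains the true codeword and has at most
\begin{equation}
1+\frac{L\,d^-}{\delta D_1}
\label{eq:list}
\end{equation}
entries. Maximum-likelihood decoding restricted to this list loses at most $2\epsilon+\delta$ against the optimal simultaneous decoder. For memoryless classical channels, this matches the exponent in Corollary~\ref{cor:memory}.

The next theorem shows that this saving has no general quantum counterpart.

\begin{theorem}[Separation of Successive and Simultaneous Decoding]
\label{thm:separation}
For every integer $r\geq16$ there is an ensemble of pure states in dimension $r^4$, with $|\mathcal X|=r^4$ and $|\mathcal Y|=r^3$, that satisfies (\ref{eq:hyp1}) and (\ref{eq:hyp2}) with $\epsilon=0$, $d^\pm=r^3$, and $D_1=r^4/36$. For random codes with $L$ messages per sender:
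\begin{enumerate}
\item Some simultaneous decoder has expected success probability at least $1-36L/r^2$.
\item Every successive decoder with $s$ qubits of memory has expected success probability at most $320(r+s)/L$, whichever codebook it sees first.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d\equiv r^3$, $D\equiv r^4$, $\mathcal X\equiv[D]$, and $\mathcal Y\equiv[d]$, with uniform distributions. In Appendix~\ref{sec:appendix} we construct isometries $U_x:\mathbb C^d\to\mathbb C^D$ for which the operators
\begin{equation}
\rho_{x,y}\equiv U_x|y\rangle\langle y|U_x^\dagger,\qquad\Pi_x\equiv U_xU_x^\dagger
\end{equation}
satisfy
\begin{equation}
\Bigl\Vert\sum_{x\in\mathcal T}\Pi_x\Bigr\Vert\leq20\left(1+\frac{|\mathcal T|}{r}\right)\ \text{ for all }\mathcal T\subseteq\mathcal X,
\qquad
\Bigl\Vert\sum_{x\in\mathcal X}\rho_{x,y}\Bigr\Vert\leq36\ \text{ for all }y.
\label{eq:rip}
\end{equation}
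It follows that
\begin{equation}
\rho_x=\frac{\Pi_x}{d},\qquad\Vert\rho_y\Vert\leq\frac{36}{D},\qquad\Vert\rho\Vert\leq\frac{20(1+d)}{Dd}\leq\frac{36}{D}.
\label{eq:marginals}
\end{equation}
Thus (\ref{eq:hyp1}) and (\ref{eq:hyp2}) hold with $\Pi=I$.

By (\ref{eq:marginals}), the test $O=\sum_{x,y}|x,y\rangle\langle x,y|\otimes\rho_{x,y}$ is feasible in (\ref{eq:sdp}) for $K_1=K_2=r^2/6$. It has value one because the states are pure. Since $\beta_1,\beta_2\leq6L/r^2$, Theorem~\ref{thm:packing} gives the first claim.

For the second claim, apply Theorem~\ref{thm:memory} with $\tilde\rho_{x,y}=\rho_{x,y}$. We have $t\leq s/2+2\log r+1\leq s+r$. If Alice's codebook comes first, (\ref{eq:rip}) gives $b\leq20(1+t/r)/d$, so the success probability is at most $160(r+t)/L$. If Bob's comes first, (\ref{eq:marginals}) gives $b\leq36t/D$, so it is at most $288t/L$. Both bounds are at most $320(r+s)/L$.
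\end{proof}

For example, take $L=1280r$ and let $r$ grow. The simultaneous decoder then has vanishing error, while a successive decoder needs $s\geq r$ qubits to succeed with probability $1/2$. Storing the received state and the whole first codebook takes $O(r\log r)$ qubits, so this bound is tight up to a logarithmic factor. For any commuting ensemble with the same parameters and any fixed $\delta$, the list in (\ref{eq:list}) has bounded length, and $O(\log r)$ bits suffice to come within $\delta$ of the optimal decoder.

\section{Conclusion}

The simultaneous decoder of Ref.~\cite{XW} is built from one test and a square-root normalization. With the optimal test and the spectral floor in (\ref{eq:decoder}), this design is within a dimension-independent factor of every decoder for a random code. Combined with position-based coding, it is within the same factor of every entanglement-assisted code. The successive decoder cannot pass its corner on the same random codes without exponentially large memory, and for some quantum ensembles it needs memory nearly as large as a whole codebook.

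Three questions remain. First, the best universal ratio between $V(\N,M)$ and $\PEA(\N,M)$ lies between $(7/6)^k$ and $2\cdot5^{k-1}$, and we have not determined it. For commuting states, Jensen's inequality allows $\prod_j(1+\beta_j)$ in place of $\mu$, as in Ref.~\cite{YAG}, and we do not know whether this holds in general. Second, (\ref{eq:channel}) involves a nonconvex maximization over product inputs, and we have no single-letter formula for its asymptotics. Third, Theorem~\ref{thm:separation} is a one-shot example. The exact memory exponent of successive decoding for a memoryless quantum channel is still to be found.

\appendix

\section{Appendix}
\label{sec:appendix}

\begin{proof}[Proof of the Moment Estimates (\ref{eq:moments})]
The operator $\mathbb F_\emptyset(O_m)$ is a copy of $\E_U(O)$ with $U=\{j:m_j\neq1\}$, and so it is at most $I/K_U$. Summing over $m$ gives $\mathbb F_\emptyset(S)\leq\prod_j(1+\beta_j)I\leq\mu I$.

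Now fix $J\neq\emptyset$, and call a register \emph{free} if $\mathbb F_J$ averages over it. For two message tuples $m$ and $m'$, define
\begin{align}
W&\equiv\{j:\ m_j=m_j'\text{ and }A_{j,m_j}\text{ is free}\},\\
U&\equiv\{j:\ m_j\neq m_j'\text{ and }A_{j,m_j}\text{ is free}\},\\
U'&\equiv\{j:\ m_j\neq m_j'\text{ and }A_{j,m_j'}\text{ is free}\}.
\end{align}
A free register on which only one of $O_m$ and $O_{m'}$ acts can be averaged inside that factor. Thus
\begin{equation}
\mathbb F_J(O_mO_{m'})=\E_W(TT'),
\end{equation}
where $T$ and $T'$ are copies of $\E_U(O)$ and $\E_{U'}(O)$, and $\E_W$ averages over the free registers that the two factors share. We have $0\leq T\leq I/K_U$, and $U$ is disjoint from $W$. Feasibility of $O$ therefore gives
\begin{equation}
\E_W(T^2)\leq\frac{\E_W(T)}{K_U}\leq\frac{I}{K_U^2K_W},
\end{equation}
and similarly for $T'$. By the Cauchy--Schwarz inequality for completely positive maps,
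\begin{equation}
\Vert\mathbb F_J(O_mO_{m'})\Vert\leq\Vert\E_W(T^2)\Vert^{1/2}\,\Vert\E_W(T'^{\,2})\Vert^{1/2}\leq\frac{1}{K_UK_{U'}K_W}.
\end{equation}

The right-hand side contains one factor $1/K_j$ for each distinct free register among $A_{j,m_j}$ and $A_{j,m_j'}$. Its sum over $m$ and $m'$ therefore factorizes over the senders. A sender $j\in J$ has $M_j$ free registers and contributes
\begin{equation}
\frac{M_j}{K_j}+\frac{M_j(M_j-1)}{K_j^2}=\frac{M_j}{K_j}(1+\beta_j).
\end{equation}
For a sender $j\notin J$, all registers but the first are free, and the contribution is
\begin{equation}
1+\frac{3(M_j-1)}{K_j}+\frac{(M_j-1)(M_j-2)}{K_j^2}\leq1+3\beta_j+\beta_j^2.
\end{equation}
Since $J$ is nonempty, the product of these contributions is at most $\mu M_J/K_J$.
\end{proof}

\begin{proof}[Construction of the Isometries in (\ref{eq:rip})]
We use Theorem~II.13 of Ref.~\cite{DS}. Let $G$ be an $n_1\times n_2$ matrix of independent real standard Gaussians, and let $z\geq0$. Except with probability $e^{-z^2/2}$, its largest singular value is at most $\sqrt{n_1}+\sqrt{n_2}+z$. If $n_1\geq n_2$, then except with probability $e^{-z^2/2}$, its smallest singular value is at least $\sqrt{n_1}-\sqrt{n_2}-z$.

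Take independent $D\times d$ Gaussian matrices $G_x$, and put $U_x\equiv G_x(G_x^TG_x)^{-1/2}$. Since $r\geq16$, we have $\sqrt d\leq\sqrt D/4$. Choose $z=\sqrt D/4$. Except with probability $De^{-D/32}$, every $G_x$ has smallest singular value at least $\sqrt D/2$, and then $\Pi_x\leq4G_xG_x^T/D$.

For a set $\mathcal T$ of size $i\geq1$, place the matrices $G_x$ with $x\in\mathcal T$ side by side, and choose $z=\sqrt{id}$. The resulting matrix has norm at most $\sqrt D+2\sqrt{id}$, except with probability $e^{-id/2}$. There are at most $D^i$ sets of size $i$. Outside a further event of probability $\sum_{i\geq1}(De^{-d/2})^i$, all sets $\mathcal T$ therefore satisfy
\begin{equation}
\Bigl\Vert\sum_{x\in\mathcal T}\Pi_x\Bigr\Vert\leq4\left(1+2\sqrt{|\mathcal T|/r}\right)^2\leq20\left(1+|\mathcal T|/r\right).
\end{equation}

Finally, fix $y$. By orthogonal invariance, the $D$ vectors $U_x|y\rangle$ are independent and uniform on the real unit sphere. They have the same distribution as the normalized columns of a $D\times D$ Gaussian matrix. Except with probability $De^{-D/32}+e^{-D/2}$, all columns of that matrix have length at least $\sqrt D/2$, and its norm is at most $3\sqrt D$. In that case $\Vert\sum_x\rho_{x,y}\Vert\leq36$.

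Taking a union bound over the $d$ values of $y$, the total probability of failure is at most
\begin{equation}
(d+1)De^{-D/32}+de^{-D/2}+\sum_{i\geq1}\left(De^{-d/2}\right)^i.
\end{equation}
This is less than one for $r\geq16$, so isometries satisfying (\ref{eq:rip}) exist.
\end{proof}

\end{document}
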